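\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\vv}[1]{\overrightarrow{#1}}

\begin{document}

\title{An elementary convergence proof for Riemannian quantization\\
with an application to the separation of the centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Competitive Learning Riemannian Quantization (CLRQ) is an online algorithm of Le Brigant and Puechmorel that summarizes a probability distribution on a manifold by finitely many centers. Their main result states that, almost surely, the distortion converges and its gradient tends to zero. We give a short direct proof, based on one inequality for the squared distance and one supermartingale. It uses no second or third derivative of the distortion and no bound on the injectivity radius. It also covers centers that come arbitrarily close to one another, where the smoothness required by the original argument fails. As an application, we show that centers initialized in a convex support stay uniformly separated.
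\end{abstract}

\section{Introduction}

Quantizing a probability distribution $\mu$ means choosing $n$ centers so as to make the distortion $F$ small, where $F$ is the mean squared distance from a sample to the nearest center. When the samples arrive one at a time, a natural strategy is to pull the nearest center slightly toward each of them. In $\R^d$ this is Competitive Learning Vector Quantization, or online $K$-means. Motivated by air traffic data, Le Brigant and Puechmorel \cite{lp} extended it to Riemannian manifolds. Their convergence result \cite[Proposition 3]{lp} asserts that, almost surely, $F$ converges along the iterates and $\nabla F$ tends to zero.

The proof in \cite{lp} computes $\nabla F$ and then invokes a theorem of Bonnabel \cite[Theorem 1]{bonnabel}. That theorem rests on second order expansions of both $F$ and $\|\nabla F\|^2$, each followed by a quasi-martingale argument, and it concerns costs of class $C^3$ \cite[Section 2.3]{bonnabel}. The distortion is not such a cost. Its Hessian can blow up as two centers approach each other (Section \ref{sec:ex}), so this route leaves a gap.

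The obstacle is familiar in the vector case. Pag\`es \cite{pages} proves convergence to the critical set on the event that the centers stay separated, for a bounded density with compact convex support. His tools are Lipschitz estimates on $\nabla F$ and a general lemma of stochastic approximation; see the account in \cite[Section 2.3]{patra}. Dasgupta, Mahajan and So \cite{dms} allow random steps, and assume that critical points do not accumulate at configurations with equal centers. For the related $K$-medians cost in $\R^d$, Cardot, C\'enac and Monnez \cite{ccm} derive a convergence theorem from a general result on stochastic gradients.

Here we prove the result of \cite{lp} from textbook facts alone. The idea is that neither separation of the centers nor a modulus of continuity for $\nabla F$ is needed. It suffices that a configuration close to an almost critical one be almost critical too. This holds for a simple reason: if two centers nearly coincide, the cell of each lies essentially on one side of it, so the gradient can only be small if that cell has small mass. The nearest relative of this observation that we know is the nondegeneracy theorem of Emelianenko, Ju and Rand \cite{ejr} for Lloyd's algorithm. The other ingredients are classical. The quadratic upper bound on $F$ appears in \cite{dms} in the vector case, the supermartingale is that of \cite{rs,bonnabel}, and our last step is a form of the excursion argument of \cite{bt}.

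Section \ref{sec:math} fixes the notation and Section \ref{sec:clrq} contains the proof, apart from two short geometric lemmas proved in the Appendix. The examples of Section \ref{sec:ex} and the application of Section \ref{sec:sep} are not needed for it.

\section{Mathematical setup}\label{sec:math}

\subsection{Geometric notions}

Let $M$ be a complete connected Riemannian manifold of dimension $d\geq1$. We use the following standard properties of the cut locus $\Cut(a)$ of a point $a$ \cite[Chapter III]{sakai}. It has zero volume, and $x\in\Cut(a)$ if and only if $a\in\Cut(x)$. The pairs $(a,x)$ with $x\notin\Cut(a)$ form an open set. On this set there is a unique vector $\vv{ax}\in T_aM$ of norm $d(a,x)$ such that $\exp_a(\vv{ax})=x$, and it depends smoothly on $(a,x)$.

Let $\mu$ be a probability measure on $M$ with a density and with compact support $K$. Fix a compact set $B\supset K$, of diameter $D$. By Lemma \ref{lem:quad} in the Appendix, there is a constant $L\geq0$ such that
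\begin{equation}\label{quad}
d(x,\exp_av)^2\leq d(x,a)^2-2\langle v,\vv{ax}\rangle+L\|v\|^2
\end{equation}
whenever $a,x\in B$, $x\notin\Cut(a)$ and $\|v\|\leq D$. In $\R^d$ this is an equality with $L=1$. By Lemma \ref{lem:null}, for $a\neq b$ and $u\in T_aM\setminus\{0\}$,
\begin{equation}\label{null}
\mu\{x: d(x,a)=d(x,b)\}=0,\qquad \mu\{x:\langle u,\vv{ax}\rangle=0\}=0.
\end{equation}

\subsection{The distortion function}

We give $M^n$ the product metric and write its points as $\alpha=(a_1,\dots,a_n)$, $\beta=(b_1,\dots,b_n)$. The quadratic distortion, denoted by $F_{n,2}$ in \cite{lp}, is
\[
F(\alpha)=\int_M\min_{1\leq i\leq n}d(x,a_i)^2\,\mu(dx).
\]
Let $M^n_*$ and $B^n_*$ be the sets of $n$-tuples in $M^n$ and $B^n$ with pairwise distinct components. For $\alpha\in M^n_*$, the open Voronoi cells
\[
C_i(\alpha)=\{x: d(x,a_i)<d(x,a_j)\text{ for all }j\neq i\}
\]
partition $M$ up to a $\mu$-null set, by \eqref{null}. We define two vectors of $T_\alpha M^n$,
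\[
H(x,\alpha)=\big(\mathbf 1_{C_i(\alpha)}(x)\,\vv{a_ix}\big)_{1\leq i\leq n},
\qquad G(\alpha)=\int_M H(x,\alpha)\,\mu(dx),
\]
with the convention $\vv{a_ix}=0$ on the null set $\Cut(a_i)$. The components of $G$ are denoted by $G_i$. At most one component of $H$ is nonzero, so $\|H\|\leq D$ on $K\times B^n_*$.

\section{Convergence of competitive learning}\label{sec:clrq}

\subsection{The gradient of the distortion function}

We first recover the gradient formula of \cite{lp}, by the usual argument.

\begin{proposition}\label{prop:grad}
The function $F$ is differentiable at every $\alpha\in M^n_*$, and $\nabla_\alpha F=-2G(\alpha)$.
\end{proposition}

\begin{proof}
Almost every $x$ lies in $C_i(\alpha)\setminus\Cut(a_i)$ for some $i$. Then $\beta\mapsto\min_j d(x,b_j)^2$ equals $d(x,b_i)^2$ near $\alpha$, so its gradient at $\alpha$ is $-2H(x,\alpha)$ by Lemma \ref{lem:quad}. These functions are Lipschitz near $\alpha$, uniformly in $x\in K$, and dominated convergence gives the result.
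\end{proof}

The key point is that colliding centers with a small gradient carry little mass.

\begin{proposition}\label{prop:coll}
Let $\alpha^m\in B^n_*$ converge to an $n$-tuple $\alpha$ such that $a_i=a_j$, where $i\neq j$. If $\|G(\alpha^m)\|\to0$, then $\mu(C_i(\alpha^m))\to0$.
\end{proposition}

\begin{proof}
Write $a_j^m=\exp_{a_i^m}(t_mu_m)$ with $\|u_m\|=1$ and $0<t_m=d(a_i^m,a_j^m)\to0$. Arguing along subsequences, we may assume that $u_m$ converges to a unit vector $u\in T_{a_i}M$. Set
\[
\varphi_m(x)=Lt_m-2\langle u_m,\vv{a_i^mx}\rangle .
\]
For $\mu$-almost every $x\in C_i(\alpha^m)$, inequality \eqref{quad} gives
\[
0<d(x,a_j^m)^2-d(x,a_i^m)^2\leq t_m\varphi_m(x).
\]
Thus $\varphi_m$ is positive almost everywhere on this cell, and its integral over the cell is at most $Lt_m+2\|G_i(\alpha^m)\|$. By Markov's inequality, for any $\delta>0$,
\[
\mu(C_i(\alpha^m))\leq\mu\{|\varphi_m|\leq\delta\}+\frac{Lt_m+2\|G_i(\alpha^m)\|}{\delta}.
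\]
The last term tends to zero, and $\varphi_m(x)\to-2\langle u,\vv{a_ix}\rangle$ outside $\Cut(a_i)$. Hence, by Fatou's lemma,
\[
\limsup_m\mu(C_i(\alpha^m))\leq\mu\{x:2|\langle u,\vv{a_ix}\rangle|\leq\delta\}.
\]
By \eqref{null}, the right-hand side tends to zero with $\delta$.
\end{proof}

We deduce the property that will take the place of all smoothness assumptions.

\begin{proposition}\label{prop:near}
Let $\alpha^m,\beta^m\in B^n_*$ satisfy $d(\alpha^m,\beta^m)\to0$. If $\|G(\alpha^m)\|\to0$, then $\|G(\beta^m)\|\to0$.
\end{proposition}

\begin{proof}
Arguing along subsequences, we may assume that both sequences converge to some $\alpha\in B^n$. We claim that for $i\neq j$,
\[
\mu\big(C_i(\alpha^m)\cap C_j(\beta^m)\big)\to0 .
\]
If $a_i=a_j$, this follows from Proposition \ref{prop:coll}. If $a_i\neq a_j$, it follows from \eqref{null}, because a point lying in infinitely many of these sets is equidistant from $a_i$ and $a_j$. Since the cells form partitions up to null sets, we obtain $\mu(C_i(\alpha^m)\triangle C_i(\beta^m))\to0$ for every $i$.

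Now read tangent vectors in a chart around $a_i$, with Euclidean norm $|\cdot|$. For large $m$, the vectors $\vv{a_i^mx}$ and $\vv{b_i^mx}$, $x\in K$, are bounded by a constant $c$, and
\[
|G_i(\alpha^m)-G_i(\beta^m)|\leq\int_K\big|\vv{a_i^mx}-\vv{b_i^mx}\big|\,\mu(dx)+c\,\mu\big(C_i(\alpha^m)\triangle C_i(\beta^m)\big).
\]
The integrand tends to zero outside $\Cut(a_i)$, so both terms tend to zero.
\end{proof}

\subsection{The algorithm and its convergence}

Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $\gamma_k\in(0,1)$ be steps such that $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

\begin{algorithm}[CLRQ, \cite{lp}]\label{clrq}
Fix $\alpha(0)\in M^n_*$, and for $k\geq0$ set
\[
\alpha(k+1)=\exp_{\alpha(k)}\big(\gamma_{k+1}H(X_{k+1},\alpha(k))\big).
\]
\end{algorithm}

In words, the center nearest to $X_{k+1}$ travels a fraction $\gamma_{k+1}$ of the minimizing geodesic toward it. It remains strictly the nearest, so $\alpha(k)\in M^n_*$ for all $k$. Ties and cut points occur with probability zero, and the way they are handled is irrelevant. We call a set \emph{convex} if it contains every minimizing geodesic between two of its points.

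\begin{theorem}\label{main}
Let $\mu$ have a density and compact support $K$ in a complete connected Riemannian manifold. Suppose that $K$ and at least one initial center lie in a bounded convex set $W$, or more generally that the centers almost surely remain in a fixed compact set. Then, almost surely, $F(\alpha(k))$ converges and $\|\nabla_{\alpha(k)}F\|\to0$.
\end{theorem}

\begin{remark}
This contains \cite[Proposition 3]{lp}. The density, and a convex geodesic ball containing $K$, are the standing assumptions of \cite[Section 2.2]{lp}. The initialization is left implicit in the statement there, but its proof takes all the centers to lie in that ball, which can serve as $W$. The lower bound on the injectivity radius assumed there is not needed.
\end{remark}

\begin{proof}
\emph{Confinement.} A center that starts in $W$ stays in $W$. The center that moves at a given step is therefore within $\operatorname{diam}W$ of the observation, both before and after moving. So all centers remain in a fixed bounded set. In either case of the statement, we can thus choose the compact set $B\supset K$ so that $\alpha(k)\in B^n_*$ for all $k$, almost surely.

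\emph{Convergence of the distortion.} Let $\alpha\in B^n_*$ and $v\in T_\alpha M^n$ with $\|v\|\leq D$. Keeping the cells of $\alpha$ and integrating \eqref{quad}, we get
\[
F(\exp_\alpha v)\leq\sum_{i=1}^n\int_{C_i(\alpha)}d(x,\exp_{a_i}v_i)^2\,\mu(dx)
\leq F(\alpha)-2\langle v,G(\alpha)\rangle+L\|v\|^2 .
\]
Apply this with $\alpha=\alpha(k)$ and $v=\gamma_{k+1}H(X_{k+1},\alpha(k))$. With the notation $g_k=\|G(\alpha(k))\|$ and $Z_k=F(\alpha(k))+LD^2\sum_{l>k}\gamma_l^2$, it yields
\[
\E[Z_{k+1}\mid X_1,\dots,X_k]\leq Z_k-2\gamma_{k+1}g_k^2 .
\]
The nonnegative supermartingale $Z_k$ converges almost surely, and hence so does $F(\alpha(k))$. Taking expectations and summing gives $2\,\E\sum_k\gamma_{k+1}g_k^2\leq Z_0$, so $\sum_k\gamma_{k+1}g_k^2<\infty$ almost surely.

\emph{Convergence of the gradient.} Fix a trajectory on which this series converges, and choose positive numbers $\varepsilon_k\to0$ such that $\sum_{l\geq k}\gamma_{l+1}g_l^2\leq\varepsilon_k^3$. Let $\tau_k$ be the first index $l\geq k$ with $g_l\leq\varepsilon_k$. It is finite because $\sum\gamma_l=\infty$. Then
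\[
d(\alpha(k),\alpha(\tau_k))\leq D\sum_{k\leq l<\tau_k}\gamma_{l+1}
\leq\frac{D}{\varepsilon_k^2}\sum_{k\leq l<\tau_k}\gamma_{l+1}g_l^2\leq D\varepsilon_k .
\]
Since $g_{\tau_k}\to0$, Proposition \ref{prop:near} applied to the sequences $\alpha(\tau_k)$ and $\alpha(k)$ gives $g_k\to0$. Finally, $\|\nabla_{\alpha(k)}F\|=2g_k$ by Proposition \ref{prop:grad}.
\end{proof}

\section{Examples}\label{sec:ex}

On a compact manifold one can take $W=M$. Theorem \ref{main} then holds for every density and any distinct initial centers. This includes the von Mises distributions on the circle and the sphere simulated in \cite{lp}, whose supports contain antipodal points. On the hyperbolic plane, and on symmetric positive definite matrices with the affine-invariant metric, all balls are convex. There the theorem holds for every compactly supported density, again with any distinct initial centers.

The singularity of $F$ is already visible when $n=2$ and $\mu$ is uniform on the unit disc of $\R^2$. Since $\min(\|x-v\|^2,\|x+v\|^2)=\|x\|^2-2|\langle x,v\rangle|+\|v\|^2$, we have
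\[
F(v,-v)=\frac12-\frac{8}{3\pi}\|v\|+\|v\|^2 .
\]
This function is not differentiable at $v=0$. For $v\neq0$ its Hessian has the eigenvalue $2-8/(3\pi\|v\|)$, which is unbounded below. The derivative bounds used in the proof of \cite[Theorem 1]{bonnabel} therefore fail on $B^2_*$, and $\nabla F$ is not even uniformly continuous there.

\section{Application to the separation of the centers}\label{sec:sep}

Separation of the centers was not used above, and it can now be obtained as a consequence.

\begin{proposition}\label{prop:sep}
If $K$ is convex and contains the initial centers, then almost surely
\[
\inf_{k\geq0}\,\min_{i\neq j}\,d(a_i(k),a_j(k))>0 .
\]
\end{proposition}

\begin{remark}
For $M=\R^d$, this says that the event on which the theorem of Pag\`es is conditioned, as stated in \cite[Theorem 2.2]{patra}, has probability one.
\end{remark}

\begin{proof}
Almost surely, the centers stay in $K$ and $\|G(\alpha(k))\|\to0$. Suppose that the infimum is zero on such a trajectory. Then a subsequence $\alpha^m$ of the iterates converges to an $n$-tuple $\alpha$ in which some point $a\in K$ is repeated. Let $I=\{i:a_i=a\}$, and let $U$ be a sufficiently small open ball around $a$. For large $m$, the cells $C_i(\alpha^m)$, $i\in I$, cover $U$ up to a null set. Their masses tend to zero by Proposition \ref{prop:coll}. Hence $\mu(U)=0$, which contradicts $a\in K$.
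\end{proof}

\section{Conclusion}

The convergence of CLRQ comes down to inequality \eqref{quad}. Applied to a step of the algorithm, it produces a supermartingale. Applied to the geodesic between two nearby centers, it shows that their cells are almost empty whenever the gradient is small. As in \cite{lp}, the result concerns the distortion and its gradient. It does not assert that the centers converge, or that they approach a global minimizer.

\section*{Appendix}

Both lemmas are classical, and we include their proofs. The first expresses the semiconcavity of the squared distance (compare \cite[Chapter 10]{villani}). The submersion argument in the second is also used in \cite{lp}.

\begin{lemma}\label{lem:quad}
For every compact set $B\subset M$ of diameter $D>0$, there is $L\geq0$ such that \eqref{quad} holds. Moreover, for any $a\in M$ and $x\notin\Cut(a)$, the gradient of $d(x,\cdot)^2$ at $a$ is $-2\,\vv{ax}$.
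\end{lemma}

\begin{proof}
For $v,w\in T_aM$, let $V$ be the parallel field along $c(s)=\exp_a(sw)$ with $V(0)=v$. The curve $c_v(s)=\exp_{c(s)}((1-s)V(s))$, $s\in[0,1]$, joins $\exp_av$ to $\exp_aw$. By the Cauchy--Schwarz inequality,
\[
d(\exp_aw,\exp_av)^2\leq \mathcal E(a,w,v):=\int_0^1\|\dot c_v(s)\|^2ds .
\]
Since $M$ is complete, $\mathcal E$ is defined and smooth on all of $TM\oplus TM$. At $v=0$ it equals $\|w\|^2$, and its derivative there in the direction $v$ is
\[
2\int_0^1\big\langle\nabla_s\big((1-s)V\big),\dot c\big\rangle\,ds=-2\int_0^1\langle V,\dot c\rangle\,ds=-2\langle v,w\rangle .
\]
Its second derivative in $v$ is bounded on the compact set $\{a\in B,\ \|v\|\leq D,\ \|w\|\leq D\}$. Taylor's formula with $w=\vv{ax}$ gives \eqref{quad}.

For the last claim, choose $B$ containing $a$ and $x$. The two sides of \eqref{quad} are differentiable and equal at $v=0$, so they have the same derivative there.
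\end{proof}

\begin{lemma}\label{lem:null}
The two sets in \eqref{null} have zero volume.
\end{lemma}

\begin{proof}
Outside the closed null set $\Cut(a)\cup\Cut(b)$, the function $x\mapsto d(x,a)^2-d(x,b)^2$ is smooth, with gradient $2(\vv{xb}-\vv{xa})$. This vector is nonzero because $a\neq b$, so the zeros of the function form a hypersurface, which has zero volume. The second set is contained in $\exp_a(u^\perp)$, the image of a hyperplane of $T_aM$ under a smooth map.
\end{proof}

\end{document}
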